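\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\osc}{\operatorname{osc}}

\title{On the Amount of Global Self-attention Needed to Stop Over-smoothing in Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Deng claimed that a Global Self-attention (GSA) branch makes a Graph Convolutional Network (GCN) over-smooth asymptotically more slowly. Their claim fails for some parameter choices, and it leaves open whether the branch can stop over-smoothing. We study the best rate that a branch of strength $\gamma$ can achieve, with ReLU, the exact softmax and arbitrary widths. On every connected graph and for almost every input, suitable parameters gain an exponential factor over the plain GCN. For row-normalized aggregation and weights of norm at most one, the strength needed to stop over-smoothing lies between $1/(6T)$ and $20/T$, where $T$ is the mixing time of the graph. Below this range every network collapses exponentially. Above it, one repeated layer keeps the features bounded and uniformly of full rank at all depths. On graphs with cutoff the threshold is $(1+o(1))/T$, and the optimal rate follows a universal curve. We also bound the threshold from both sides for all other weight norms in the over-smoothing regime, and find the exact optimal rate for symmetric normalization on irregular graphs. On bounded-degree expanders, global attention needs strength $\Theta(1/\log n)$, whereas a local attention or residual branch needs constant strength.
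\end{abstract}

\section{Introduction}

The features of a deep Graph Convolutional Network (GCN) \cite{kipf} tend to approach a subspace $\M$ in which vertices differ only through their degrees. Oono and Suzuki \cite{oono} bounded the distance to $\M$ after $l$ layers by $O((s\lambda)^l)$. Here $s$ bounds the norms of the weights, and $\lambda$ is the largest modulus of a nontrivial eigenvalue of the aggregation matrix. Wang and Deng \cite{wang} proposed adding a Global Self-attention (GSA) branch, multiplied by a coefficient $\gamma$, to each layer. Their main theorem asserts that the features $\hat H^{(l)}$ of the augmented network and $H^{(l)}$ of the plain one satisfy $\dM(\hat H^{(l)})=\omega(\dM(H^{(l)}))$.

That conclusion is compatible with exponential collapse of both networks. It also cannot hold for all parameters, as a five-vertex example will show. We therefore ask what the branch can do at best. How slow can the convergence be, and how large must $\gamma$ be for it to stop?

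One might expect attention to be worth as much as a residual connection, replacing $\lambda$ by $\lambda+\gamma$. The critical strength at $s=1$ would then be the spectral gap $1-\lambda$. We prove that this much is always available, but that the true threshold has the order of the \emph{inverse mixing time}, which can be much smaller. Attention can copy the largest feature value in the graph onto a small set of vertices at every layer. The copies accumulate for as long as a random walk stays in that set, and for the best set this time is comparable to the mixing time. Our upper bounds show that no use of width, weights or ReLU does substantially better. These results concern row normalization, which coincides with symmetric normalization on regular graphs. For symmetric normalization on irregular graphs we obtain an exact formula.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} states and proves the theorems. Section~\ref{sec:examples} evaluates them on specific graphs, and Section~\ref{sec:conclusion} concludes.

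\section{Related Work}\label{sec:related}

Wu et al.\ \cite{wu} extended exponential over-smoothing to attention-based graph networks, using joint spectral radii and assuming that products of the entrywise absolute values of the weights stay bounded. Chen et al.\ \cite{chen} found exact normalized rates for linear networks with fixed aggregation and i.i.d.\ weights, and showed that residual connections improve them. Joseph et al.\ \cite{joseph} gave conditions on the strength of a skip connection that prevent rank collapse in sequence models. Mixing times have been used to describe smoothing by a fixed random walk \cite{peng}.

Several works show that attention need not collapse. Ayday, Yang and Ghoshdastidar \cite{ayday} do so for Gaussian process limits of graph transformers on a population block model. S\'uken\'ik et al.\ \cite{sukenik} construct value matrices that counteract smoothing of full-rank inputs in the presence of skip connections and layer normalization. Our networks have finite width, live on an arbitrary connected graph, and have no skip connections, normalization or biases. We know of no earlier matching bounds on the strength of a global attention branch.

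The probabilistic tools are borrowed. The relation between mixing times and hitting times of large sets is due to Aldous \cite{aldous}, Peres and Sousi \cite{peres}, and Oliveira \cite{oliveira}. The sets in Lemma~\ref{lem:mix} and in the proof of Theorem~\ref{thm:main}(d) come from the maximal-inequality method of Basu, Hermon and Peres \cite{basu}. Lemma~\ref{lem:block} adapts their two-stage view of mixing to nonlinear dynamics. The decomposition of measures in Lemma~\ref{lem:fill} is the classical filling rule; see \cite{lovasz}.

\section{GCNs with a Global Self-attention Branch}\label{sec:model}

\subsection{Graph Convolution}
Let $G$ be a connected simple graph with $n\ge2$ vertices and adjacency matrix $A$. Let $D$ be the diagonal matrix of row sums of $A+I$, and put
\[
\tilde A=D^{-1/2}(A+I)D^{-1/2},\qquad P=D^{-1}(A+I).
\]
The two matrices have the same spectrum, and are equal when $G$ is regular. Let $\lambda<1$ be the largest modulus of an eigenvalue other than $1$. With aggregation matrix $S\in\{P,\tilde A\}$ and $\sigma=\mathrm{ReLU}$, the plain GCN is
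\[
H^{(l+1)}=\sigma(SH^{(l)}W_l),\qquad H^{(0)}=X.
\]
The space $\M$ consists of the matrices whose columns are multiples of $\one$ if $S=P$, and of $D^{1/2}\one$ if $S=\tilde A$. We write $\dM$ for Frobenius distance to $\M$. Unmarked norms are Euclidean or spectral.

\subsection{The Augmented Layer}
The GSA-GCN of \cite{wang} is
\begin{equation}\label{eq:layer}
\hat H^{(l+1)}=\sigma\big((S\hat H^{(l)}+\gamma B_l\hat H^{(l)}V_l)W_l\big),\qquad
B_l=\operatorname{softmax}\big(\hat H^{(l)}Q_l\hat H^{(l)\top}\big),\qquad \hat H^{(0)}=X,
\end{equation}
with $\gamma>0$ and the softmax taken along rows. The matrix $Q_l$ is the product of the query and key maps, and $V_l$ is the product of the two value maps.

An \emph{$(s,\gamma)$-network} is a sequence of such layers, of arbitrary finite widths, with $\|W_l\|\le s$ and $\|V_l\|\le1$. There is no constraint on $Q_l$. The bound on $V_l$ makes $\gamma$ the strength of the branch, and smaller layer-dependent strengths can be absorbed into $V_l$.

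We often rescale. For positive numbers $c_l$, homogeneity of ReLU shows that
\begin{equation}\label{eq:scale}
(c_l\hat H^{(l)})_l\quad\text{is a trajectory for the parameters}\quad
\big(c_l^{-2}Q_l,\ V_l,\ (c_{l+1}/c_l)W_l\big).
\end{equation}

\section{Theoretical Analysis of Over-smoothing}\label{sec:theory}

\subsection{Preliminaries and Main Results}
The chain $P$ is reversible with stationary law $\pi_v\propto D_{vv}$. Define
\[
\tau(k)=\max_i\|P^k(i,\cdot)-\pi\|_{\mathrm{TV}},\qquad T=\min\{k:\tau(k)\le1/4\}.
\]
We use the standard facts \cite[Chapters 4 and 12]{levin} that $\tau$ is nonincreasing, $\tau(0)\ge1/2$, and
\begin{equation}\label{eq:standard}
\tau(jk)\le(2\tau(k))^j,\qquad
\lambda^k\le2\tau(k)\le\pi_{\min}^{-1/2}\lambda^k\le n\lambda^k.
\end{equation}
Let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm. Starr's maximal inequality (\cite{starr}; see \cite[Theorem 2.3]{basu}) states that $\|\sup_{k\ge0}|P^{2k}f|\|_\pi\le2\|f\|_\pi$ for every $f$. Applying it to $f$ and $Pf$ gives
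\begin{equation}\label{eq:starr}
\big\|\sup\nolimits_{k\ge0}|P^kf|\big\|_\pi^2\le8\|f\|_\pi^2.
\end{equation}
A sequence of graphs has \emph{cutoff} if $T\to\infty$ and, for each $\varepsilon\in(0,1)$, we have $\tau(\lfloor(1-\varepsilon)T\rfloor)\to1$ and $\tau(\lceil(1+\varepsilon)T\rceil)\to0$.

\begin{remark}[The parameters must be chosen]
The proof in \cite{wang} divides one upper bound by another, and its conclusion can fail. Let $G$ be the $5$-cycle, $X=\varepsilon I$, $Q_l=V_l=I$ and $W_l=sI$, with $s(1+\gamma)<1$. The features stay nonnegative and have row norms at most $\varepsilon(s(1+\gamma))^l$. Hence $b_l=\|B_l-\one\one^\top/5\|$ satisfies $\sum_l b_l=O(\varepsilon^2)$. Since $P+\gamma\one\one^\top/5$ is invertible, so is every $\hat H^{(l)}$ for small $\varepsilon$, as Assumption 2 of \cite{wang} requires. From $B_l\one=\one$ we get $\dM(\hat H^{(l+1)})\le s(\lambda+\gamma b_l)\dM(\hat H^{(l)})$. On the other hand, $\dM(H^{(l)})\ge\varepsilon(s\lambda)^l$ and $\lambda>0$. Thus $\dM(\hat H^{(l)})/\dM(H^{(l)})$ is bounded.
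\end{remark}

\begin{definition}
The \emph{optimal rate} $\rho(\gamma)$ is the supremum of $\limsup_l\dM(\hat H^{(l)})^{1/l}$ over all inputs and all $(1,\gamma)$-networks. By \eqref{eq:scale}, the supremum over $(s,\gamma)$-networks is $s\rho(\gamma)$. The \emph{critical strength} is
\[
\gamma_c(s)=\inf\{\gamma>0:s\rho(\gamma)\ge1\}.
\]
\end{definition}

For $\gamma<\gamma_c(s)$, every network over-smooths exponentially on every input. Our lower bounds on $\rho$ hold in the following strong form.

\begin{definition}
An input is \emph{admissible} if its rows are pairwise linearly independent. A rate $r>0$ is \emph{attained} if, for every $s>0$ and every admissible $X$, there are an $(s,\gamma)$-network of hidden width at most $2n+3$ and constants $0<c<C$ such that:
\begin{itemize}
\item for all inputs in a neighborhood of $X$ and all $l\ge2$, the matrix $\hat H^{(l)}$ has $n$ singular values in $[c(sr)^l,C(sr)^l]$;
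\item if $sr=1$, the parameters are periodic in $l$ for $l\ge2$.
\end{itemize}
\end{definition}

Almost every input with at least two channels is admissible. Matrices in $\M$ have rank at most one, so an attained rate gives $\dM(\hat H^{(l)})\ge c(sr)^l$, and therefore $r\le\rho(\gamma)$. It also rules out rank collapse and over-smoothing of the normalized features $\hat H^{(l)}/\|\hat H^{(l)}\|$.

\begin{theorem}\label{thm:main}
Let $S=P$. This includes $S=\tilde A$ on regular graphs.
\begin{enumerate}
\item[(a)] \textbf{Exponential gain.} We have $\lambda+\gamma\le\rho(\gamma)\le1+\gamma$, and every $r\in(\lambda,\lambda+\gamma)$ is attained. For a network attaining any rate $r$, the plain GCN with the same weights and input satisfies
\[
\dM(H^{(l)})=O\big((\lambda/r)^l\big)\,\dM(\hat H^{(l)}).
\]
\item[(b)] \textbf{Mixing-time threshold.} If $\gamma<1/(6T)$, then $\rho(\gamma)<1$. If $\gamma>20/T$, every $r\in[1,1+\gamma-20/T)$ is attained with period one. In particular,
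\[
\frac1{6T}\le\gamma_c(1)\le\frac{20}{T}.
\]
\item[(c)] \textbf{Larger weights.} Let $\lambda<r\le1$ and $\Lambda(r)=\max_{k\ge0}\tau(k)r^{-k}$. Then
\[
\frac{(r-\lambda)^3}{8r(2+\ln n)\Lambda(r)}\le\gamma_c(1/r)\le\frac r{\Lambda(r)},
\]
and $r$ is attained whenever $\gamma>r/\Lambda(r)$.
\item[(d)] \textbf{Exact law under cutoff.} Along a sequence of graphs with cutoff, suppose that $\gamma T\to a\in(0,\infty)$. Then $T\ln\rho(\gamma)\to\varphi$, where $\varphi$ is the unique real solution of
\[
a\int_0^1e^{-\varphi t}\,dt=1.
\]
For each $\psi<\varphi$, the rate $e^{\psi/T}$ is eventually attained with period one. In particular, $\gamma_c(1)=(1+o(1))/T$.
\end{enumerate}
\end{theorem}

For $s<1$, parts (a) and (b) give $0\le\gamma_c(s)-(1/s-1)\le20/T$. The theorem thus covers the whole regime $s\lambda<1$ of \cite{oono}. In the remaining case the attention branch does not preserve $\M$, and the rate has an exact formula.

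\begin{theorem}\label{thm:irregular}
Let $S=\tilde A$ and let $G$ be irregular. Then $\rho(\gamma)$ is the unique solution $\rho_*>1$ of
\[
\gamma\,\|(\rho_*I-\tilde A)^{-1}\one\|_\infty=1,
\]
and $\rho_*>1+\gamma$. For every $s>0$ and admissible $X$, some $(s,\gamma)$-network and some $c>0$ satisfy $\dM(\hat H^{(l)})\ge c(s\rho_*)^l$ for all $l\ge2$ and all inputs near $X$.
\end{theorem}

We first prove upper bounds that hold for all networks. We then reduce lower bounds to a condition on scalar functions on the graph, and finally assemble the two theorems.

\subsection{Upper Bounds for All Networks}
Fix $S=P$ and a $(1,\gamma)$-network. Let $\Gamma_l(u,v)$ be the distance between rows $u$ and $v$ of $\hat H^{(l)}$, and set
\[
\delta_l=\max_{u,v}\Gamma_l(u,v),\qquad E_l^2=\sum_{u,v}\pi_u\pi_v\Gamma_l(u,v)^2.
\]
Then $\dM(\hat H^{(l)})\le\sqrt n\,\delta_l$ and $\pi_{\min}\delta_l\le E_l\le\delta_l$.

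\begin{lemma}\label{lem:basic}
For all $l$, we have $\Gamma_{l+1}\le(P\otimes P)\Gamma_l+\gamma\delta_l$ pointwise, and $E_{l+1}\le\lambda E_l+\gamma\delta_l$.
\end{lemma}
\begin{proof}
Write $H=\hat H^{(l)}$. The rows of $B_lH$ lie in the convex hull of the rows of $H$, so the rows of $B_lHV_l$ have diameter at most $\delta_l$. The map $z\mapsto\sigma(zW_l)$ is $1$-Lipschitz. Hence
\[
\Gamma_{l+1}(u,v)\le\|(PH)_u-(PH)_v\|+\gamma\delta_l.
\]
The first claim follows from $(PH)_u-(PH)_v=\sum_{i,j}P_{ui}P_{vj}(H_i-H_j)$. For the second, take $L^2(\pi\otimes\pi)$ norms. The quantity $E_l^2$ is twice the sum of the $\pi$-variances of the columns of $H$, and $P$ multiplies each variance by at most $\lambda^2$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $r>\lambda$ and $m\ge1$. Then $\rho(\gamma)\le r$ provided that
\begin{equation}\label{eq:block}
\frac{\gamma}{r-\lambda}+2\tau(m)+\gamma\sum_{k=0}^{m-1}r^k\le r^m.
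\end{equation}
\end{lemma}
\begin{proof}
Every row of $(P\otimes P)^m$ is within total variation $2\tau(m)$ of $\pi\otimes\pi$. Since $0\le\Gamma_l\le\delta_l$, iterating Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:iterate}
\delta_{l+m}\le E_l+2\tau(m)\delta_l+\gamma\sum_{k=0}^{m-1}\delta_{l+k}.
\end{equation}
Choose $K$ such that $\delta_j\le Kr^j$ for $j<m$ and $E_0\le K\gamma/(r-\lambda)$. Suppose that $\delta_j\le Kr^j$ for all $j<l+m$. The recursion for $E$ then gives $E_l\le K\gamma r^l/(r-\lambda)$. By \eqref{eq:iterate} and \eqref{eq:block}, $\delta_{l+m}\le Kr^{l+m}$. Induction completes the proof.
\end{proof}

For large weights, a single block length loses too much. The next bound switches from the pointwise inequality to the variance inequality gradually, as the walk mixes.

\begin{lemma}\label{lem:fill}
If $\lambda<r\le1$ and $8\gamma\sum_{k\ge0}\tau(k)r^{-k}<(r-\lambda)^2$, then $\rho(\gamma)<r$.
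\end{lemma}
\begin{proof}
By \eqref{eq:standard}, the series is finite and continuous for $r>\lambda$. The hypothesis therefore survives a small decrease of $r$, and it suffices to prove $\rho(\gamma)\le r$. Put $g_l(u)=\sum_v\pi_v\Gamma_l(u,v)$. Then
\[
g_{l+1}\le Pg_l+\gamma\delta_l,\qquad \|g_l\|_\pi\le E_l,\qquad \delta_l\le2\max_u g_l(u).
\]
Fix a vertex $i$. Let $\mu_k^+$ and $\mu_k^-$ be the positive and negative parts of $P^k(i,\cdot)-\pi$. Each has mass at most $\tau(k)$. With $\omega_k=\min(\mu_k^+P,\mu_k^-P)$, we have $\mu_k^\pm P=\mu_{k+1}^\pm+\omega_k$.

For a measure $\mu$, write $\|\mu\|_*=\|\mu/\pi\|_\pi$. Set $w_{-1}=1$ and $w_k=\|\mu_k^-P\|_*$ for $k\ge0$. Then $\|\omega_k\|_*\le w_k$ and $\|\mu_k^-\|_*\le w_{k-1}$. Splitting off the multiple of $\pi$ in $\mu_k^-$ and using reversibility gives $w_k\le\tau(k)+\lambda w_{k-1}$. Hence, with $\Phi=\sum_{k\ge0}\tau(k)r^{-k-1}$,
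\[
\Omega:=\sum_{k\ge-1}w_kr^{-k-1}\le\frac{r(1+\Phi)}{r-\lambda}.
\]
We have $g_l(i)=\mu_0^+g_l+\pi_ig_l(i)\le\mu_0^+g_l+E_l$. For $0\le k<l$, Cauchy--Schwarz gives
\[
\mu_k^+g_{l-k}\le\mu_{k+1}^+g_{l-k-1}+w_kE_{l-k-1}+\gamma\tau(k)\delta_{l-k-1}.
\]
Summing over $k$,
\[
g_l(i)\le\tau(l)\delta_0+\sum_{k=-1}^{l-1}w_kE_{l-k-1}+\gamma\sum_{k=0}^{l-1}\tau(k)\delta_{l-k-1}.
\]
Let $K_L=\max_{j\le L}\delta_jr^{-j}$. Lemma~\ref{lem:basic} gives $E_j\le r^j(\delta_0+\gamma K_L/(r-\lambda))$ for $j\le L$. Divide the last display by $r^l$ and maximize over $i$ and $l\le L$. For a constant $C$ independent of $L$,
\[
\frac{K_L}2\le C\delta_0+\gamma K_L\Big(\Phi+\frac{r(1+\Phi)}{(r-\lambda)^2}\Big)
\le C\delta_0+\frac{4\gamma r\Phi}{(r-\lambda)^2}K_L.
\]
The second inequality uses $\Phi\ge1/2$ and $r\ge(r-\lambda)^2$. The last coefficient of $K_L$ is less than $1/2$, so $K_L$ is bounded.
\end{proof}

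\subsection{Networks that Do Not Collapse}
For $x\in\R^n$, let $\osc(x)=\max x-\min x$. Attention can turn $x$ into any vector with entries strictly between $\min x$ and $\max x$. Up to an additive constant, this is any vector of smaller oscillation, which suggests the following definition.

\begin{definition}
An \emph{$r$-cycle of length $p$} consists of vectors $x^0,\dots,x^{p-1}\in\R^n$, signs $\chi_k\in\{\pm1\}$ and switches $\alpha_k\in\{0,1\}$ such that, with indices modulo $p$,
\begin{equation}\label{eq:cycle}
\osc(\chi_k r x^{k+1}-\alpha_kPx^k)<\gamma\osc(x^k)\qquad\text{for all }k.
\end{equation}
\end{definition}

We will turn each cycle into a stable orbit of actual layers. The first step is to reach the orbit from a given input.

\begin{lemma}\label{lem:load}
Let $S\in\{P,\tilde A\}$ and $s>0$. Let $X$ be admissible, and let $H_*$ be a nonnegative matrix with $n$ rows. Then two layers of some $(s,\gamma)$-network map $X$ to $\varepsilon H_*$ for some $\varepsilon>0$, with intermediate width $n$.
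\end{lemma}
\begin{proof}
Let $Z=SX+\gamma BXV$, where $B=\operatorname{softmax}(XQX^\top)$. Fix $u\ne v$. Since $X_u$ and $X_v$ are independent, the queries $X_uQ$ and $X_vQ$ can be prescribed freely. Take them to be large multiples of functionals exposing two different vertices of the convex hull of the rows of $X$. Then $(BX)_u$ and $(BX)_v$ are close to two different rows of $X$, so they are independent. The same holds for $Z_u$ and $Z_v$ when $V$ is a large multiple of $I$.

The Gram determinant of $Z_u,Z_v$ is thus a nonzero real analytic function of $(Q,V)$. The product of these functions over all pairs does not vanish identically on the open set $\|V\|<1$. Choose $(Q_0,V_0)$ in that set so that $Z$ is admissible.

The functions $w\mapsto\sigma(Z_uw)$ are now linearly independent, by a standard argument (compare \cite{du}): each is nondifferentiable at some point where all the others are differentiable. Hence there is a matrix $W_0$ with $n$ columns such that $H=\sigma(ZW_0)$ is invertible. Scale it so that $\|W_0\|\le s$.

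Set $Q_1=H^{-1}H^{-\top}$. Then $B_1=\operatorname{softmax}(I)$ is invertible, so $\det(S+\gamma\nu B_1)$ is a nonzero polynomial in $\nu$. Choose a non-root $\nu\in(0,1)$, and put $V_1=\nu I$ and $W_1=\varepsilon((S+\gamma\nu B_1)H)^{-1}H_*$ with $\varepsilon$ small.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $S=P$. If an $r$-cycle of length $p$ exists, then $r$ is attained with period $p$.
\end{lemma}
\begin{proof}
By \eqref{eq:scale}, it suffices to treat $s=1/r$.

\emph{Step 1: targets for the attention branch.} Condition \eqref{eq:cycle} is open and is unaffected by adding constants to the vectors. We may therefore assume that each $x^k$ has distinct positive entries and that \eqref{eq:cycle} holds with some $r'>r$ in place of $r$. It implies $r'\osc(x^{k+1})<(1+\gamma)\osc(x^k)$. Multiplying around the cycle gives $r'<1+\gamma$. By \eqref{eq:cycle}, there is an open interval of numbers $b_k$ for which all entries of
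\begin{equation}\label{eq:y}
y^k=\gamma^{-1}(\chi_kr'x^{k+1}-\alpha_kPx^k)+b_k\one
\end{equation}
lie in $(\min x^k,\max x^k)$. Choose $b_k$ so that also $y_u^k\ne x_v^k$ for all $u,v$. There is then a stochastic matrix $B^k$ with positive entries such that $B^kx^k=y^k$. Here the superscript on $B$ is an index. Define $\kappa^k_{uv}$ by
\begin{equation}\label{eq:kappa}
B^k_{uv}\big(1+\kappa^k_{uv}(x_v^k-y_u^k)\big)=-\alpha_kP_{uv}/\gamma.
\end{equation}

\emph{Step 2: features and scores.} Choose $2n$ distinct thresholds $\theta_j^k$: two below the smallest entry of $x^k$, and two strictly between each pair of consecutive entries. For scalars $t,\xi$, let $\phi_k(t,\xi)$ be the row vector $(\sigma(\xi-\theta_j^kt))_{j\le2n}$. Given a large number $N$ and $c,x\in\R^n$, let $\mathcal E_k(c,x)$ be the matrix with rows
\[
\big(Nc_v,\ x_v,\ 0,\ N^{-1}\phi_k(c_v,x_v)\big)\in\R^{2n+3}.
\]
The $2n$ vectors $\phi_k(1,x_v^k)$ and $\partial_\xi\phi_k(1,x_v^k)$ form a basis of $\R^{2n}$. Indeed, when entries and thresholds are sorted, they form a block triangular matrix with diagonal blocks $\left(\begin{smallmatrix}\xi-\theta&\xi-\theta'\\1&1\end{smallmatrix}\right)$, where $\theta\ne\theta'$.

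A bilinear form can be prescribed freely on a basis, and $\phi_k(1,\cdot)$ is affine near each $x_v^k$. So there is a matrix $R_k$ such that, for all $x$ near $x^k$,
\begin{equation}\label{eq:scores}
\phi_k(1,x_u)R_k\phi_k(1,x_v)^\top=\ln B^k_{uv}+\kappa^k_{uv}(x_v-x_v^k).
\end{equation}
Let $Q$ equal $N^2R_k$ on the last $2n$ channels and zero elsewhere. The attention matrix $B(c,x)$ of $\mathcal E_k(c,x)$ does not depend on $N$, is smooth near $(\one,x^k)$, and equals $B^k$ at that point. Differentiating the softmax and using \eqref{eq:scores} and \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:jac}
\frac{\partial(B(\one,x)x)_u}{\partial x_v}\Big|_{x=x^k}
=B^k_{uv}\big(1+\kappa^k_{uv}(x_v^k-y_u^k)\big)=-\alpha_kP_{uv}/\gamma.
\end{equation}

\emph{Step 3: values and weights.} Take $V=I$ if $\alpha_k=1$, and let $V$ swap channels two and three if $\alpha_k=0$. Put $H=\mathcal E_k(c,x)$, $B=B(c,x)$ and $Z=PH+\gamma BHV$. The first column of $Z$ is $N(1+\gamma)c'$, where
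\[
c'=\frac{Pc+\gamma Bc}{1+\gamma}.
\]
Its second column (if $\alpha_k=1$) or third column (if $\alpha_k=0$) is $z=\alpha_kPx+\gamma Bx$. Define
\[
x'=\Psi_k(c,x):=\frac{\chi_k}{r'}(z-\gamma b_kc').
\]
Let $W$ be the matrix that reads these two columns of $Z$ and outputs the columns
\[
Nc',\qquad x',\qquad 0,\qquad N^{-1}(x'-\theta_j^{k+1}c')\quad(1\le j\le2n).
\]
As $N\to\infty$, it tends to a matrix whose only nonzero entries are $1/(1+\gamma)$ and $\chi_k/r'$, in different rows and columns. The limit has norm $1/r'<1/r$. Fix $N$ so that $\|W\|\le1/r$ for every $k$. Whenever $c'$ and $x'$ are positive, the layer outputs $\mathcal E_{k+1}(c',x')$.

\emph{Step 4: stability.} By \eqref{eq:y}, $\Psi_k(\one,x^k)=x^{k+1}$. By \eqref{eq:jac}, the derivative of $\Psi_k$ in $x$ vanishes at that point. For small $\eta>0$, it follows that $\|\Psi_k(\one,x)-x^{k+1}\|_\infty\le\eta/2$ whenever $\|x-x^k\|_\infty\le\eta$. Also, each entry of $c'$ is an average of entries of $c$. By uniform continuity, there is $\eta'\in(0,\eta]$ such that $(c,x)\mapsto(c',x')$ maps
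\[
\mathcal K_k=\{(c,x):\|c-\one\|_\infty\le\eta',\ \|x-x^k\|_\infty\le\eta\}
\]
into $\mathcal K_{k+1}$ for every $k$. For small $\eta$, the vectors in these boxes are positive, and $\mathcal E_k$ has rank $n$ on $\mathcal K_k$ by Step 2. By compactness, its singular values there lie in a fixed compact subset of $(0,\infty)$.

\emph{Step 5: the input.} Use Lemma~\ref{lem:load} to map $X$ to $\varepsilon\mathcal E_0(\one,x^0)$. Then repeat the $p$ layers just built, with each $Q$ divided by $\varepsilon^2$. For an input near $X$, the matrix $\hat H^{(2)}/\varepsilon$ is near $\mathcal E_0(\one,x^0)$. The form of $W$ forces $\hat H^{(3)}/\varepsilon=\mathcal E_1(c',x')$ for some $(c',x')$ near $(\one,x^1)$. Step 4 applies from then on.
\end{proof}

\begin{remark}[Four channels suffice for a fixed point]
The large width is used to reach the orbit and to make it stable and of full rank. Suppose that $r>\lambda$ and there is an $r$-cycle with $p=1$ and $\alpha_0=1$, as there will be in parts (a), (b) and (d). Then a layer of width four with $\|W\|\le1/r$ has a fixed point outside $\M$.

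To see this, choose $r'>r$ as in Step 1. The map $\chi_0r'I-P$ is invertible modulo constants. The oscillation of the preimage is convex on $[0,1]^n$, so it is maximized at an indicator. We may thus take $x>0$ such that $y$ in \eqref{eq:y} has only two values, both in $(\min x,\max x)$. Use the rows $(N,x_v,0,N^{-2}y_v)$. Scores $q_ux_v$, with $q_u$ a suitable affine function of $y_u$, give $Bx=y$. Let $V$ map a row $h$ to $(h_1,\nu h_2,h_2/N,0)$, where $\nu=\sqrt{1-N^{-2}}$. The columns of $Z$ satisfy
\[
Z_1=(1+\gamma)N\one,\qquad Z_2+N(1-\nu)Z_3=Px+\gamma y,\qquad Z_3/(\gamma N)=N^{-2}y.
\]
With \eqref{eq:y}, these identities define a matrix $W$ that reproduces the features. Since $N(1-\nu)\to0$, its norm tends to $1/r'$.
\end{remark}

It remains to find cycles. The next lemma supplies the one for part (b).

\begin{lemma}\label{lem:mix}
There are a nonconstant $x\in\R^n$ and a sign $\chi$ with $\osc(\chi x-Px)\le(20/T)\osc(x)$.
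\end{lemma}
\begin{proof}
If $1-\lambda\le20/T$, take an eigenvector with eigenvalue $\chi\lambda$. Otherwise $T>20$, and $k_0=\lceil\ln16/(1-\lambda)\rceil$ satisfies $k_0\le T/5$ and $\lambda^{k_0}\le1/16$. Put $m=T-1$. Choose a vertex $i$ and a set $F$ such that $f=\one_F-\pi(F)$ has $P^mf(i)>1/4$. Let
\[
U=\{v:\sup\nolimits_{k\ge k_0}|P^kf(v)|>1/8\}.
\]
Apply \eqref{eq:starr} to $P^{k_0}f$. Since $\|f\|_\pi^2\le1/4$, Markov's inequality gives $\pi(U)\le128\lambda^{2k_0}\le1/2$.

Run the walk $(Y_k)$ from $i$, and let $\zeta$ be its first time outside $U$. The strong Markov property and $f\le1$ give
\[
1/4<P^mf(i)\le1/8+\Pr(\zeta>m-k_0).
\]
Hence $\mathbb E\zeta\ge(T-k_0)/8\ge T/10$. Let $x$ solve $(I-P)x=\one_U-\pi(U)$. By optional stopping,
\[
\osc(x)\ge x_i-\mathbb E\,x_{Y_\zeta}=(1-\pi(U))\,\mathbb E\zeta\ge T/20.
\]
Since $\osc(x-Px)\le1$, the claim holds with $\chi=1$.
\end{proof}

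\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a)} Lemma~\ref{lem:basic} gives $\delta_{l+1}\le(1+\gamma)\delta_l$, so $\rho(\gamma)\le1+\gamma$. If $\lambda<r<\lambda+\gamma$, an eigenvector with eigenvalue $\chi_0\lambda$ is an $r$-cycle of length one with $\alpha_0=1$, and Lemma~\ref{lem:realize} applies. Finally, Lemma~\ref{lem:basic} with $\gamma=0$, together with \eqref{eq:scale}, gives $\dM(H^{(l)})=O((s\lambda)^l)$. This proves the comparison.

\medskip
\textbf{(b)} By \eqref{eq:standard}, $1/2\ge\lambda^T\ge1-T(1-\lambda)$, so $1/(1-\lambda)\le2T$. For $m=T$ and $r=1$, the left side of \eqref{eq:block} is thus at most $3\gamma T+1/2$. This is less than $1$ when $\gamma<1/(6T)$. By continuity, \eqref{eq:block} then holds for some $r\in(\lambda,1)$.

For the converse, take $x$ and $\chi$ from Lemma~\ref{lem:mix}. If $1\le r<1+\gamma-20/T$, then
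\[
\osc(\chi rx-Px)\le(r-1+20/T)\osc(x)<\gamma\osc(x).
\]
This is an $r$-cycle of length one.

\medskip
\textbf{(c)} Write $\Lambda=\Lambda(r)\ge1/2$ and $q=1-\lambda/r$. By \eqref{eq:standard}, $\tau(k)r^{-k}\le\Lambda\min\{1,n(1-q)^k\}$. Splitting the sum at $\lceil(\ln n)/q\rceil$ gives
\[
\sum_{k\ge0}\tau(k)r^{-k}\le\Lambda\,(2+\ln n)/q.
\]
Lemma~\ref{lem:fill} now yields the lower bound on $\gamma_c(1/r)$.

Suppose that $\gamma>r/\Lambda$. Choose $m$ attaining the maximum in $\Lambda$, and choose $i,F$ with $P^m(i,F)-\pi(F)=\tau(m)$. Put $x^k=r^{-k}P^k\one_F$ for $0\le k\le m$. Then $\osc(x^m)\ge\Lambda$, so all these vectors are nonconstant. Take all signs positive, $\alpha_k=1$ for $k<m$, and $\alpha_m=0$. The left side of \eqref{eq:cycle} is zero for $k<m$. For $k=m$ it equals $r<\gamma\osc(x^m)$. This is an $r$-cycle of length $m+1$.

\medskip
\textbf{(d)} The integral $\int_0^1e^{-\psi t}dt$ decreases continuously and strictly from $\infty$ to $0$ as $\psi$ increases, so $\varphi$ is well defined. Cutoff and \eqref{eq:standard} give $\lambda^{2T}\le2\tau(2T)\to0$, and hence $T(1-\lambda)\to\infty$. Fix $\psi$ and put $r=e^{\psi/T}$. Then $T(r-\lambda)\to\infty$.

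Suppose that $\psi>\varphi$. Choose $\varepsilon\in(0,1)$ with $a\int_0^{1+\varepsilon}e^{-\psi t}dt<1$, and set $m=\lceil(1+\varepsilon)T\rceil$. The left side of \eqref{eq:block}, divided by $r^m$, tends to $a\int_0^{1+\varepsilon}e^{-\psi t}dt$. Thus $\rho(\gamma)\le r$ eventually.

Suppose that $\psi<\varphi$. Choose $\varepsilon\in(0,1)$ with $a\int_0^{1-\varepsilon}e^{-\psi t}dt>1$, and set $m=\lfloor(1-\varepsilon)T\rfloor$. There are $i,F$ with $P^m(i,F)-\pi(F)=1-\eta$, where $\eta\to0$. In particular, $\pi(F)\le\eta$ and $P^m(i,F^c)\le\eta$. Let
\[
U=\{v:\sup\nolimits_{k\ge0}P^k(v,F)>1/2\}.
\]
By \eqref{eq:starr}, $\pi(U)\le32\eta$. For $k\le m$, the Markov property gives $\eta\ge P^m(i,F^c)\ge\frac12P^k(i,U^c)$. Define
\[
x=\sum_{k\ge0}r^{-k-1}P^k(\one_U-\pi(U)),
\]
which converges once $r>\lambda$. Then $rx-Px=\one_U-\pi(U)$ has oscillation at most one. Since $x$ has $\pi$-mean zero,
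\[
\osc(x)\ge x_i\ge(1-34\eta)\sum_{k\le m}r^{-k-1}-32\eta\sum_{m<k<2T}r^{-k-1}-\sum_{k\ge2T}\tau(k)r^{-k-1}.
\]
The middle term is $o(T)$. By \eqref{eq:standard}, the last sum is at most $2T\sum_{j\ge1}(2\tau(2T))^je^{2|\psi|(j+1)}$, which is also $o(T)$. Therefore
\[
\liminf\gamma\osc(x)\ge a\int_0^{1-\varepsilon}e^{-\psi t}dt>1.
\]
So $x$ is eventually an $r$-cycle of length one, and $r$ is attained. This proves the limit. Since $\varphi$ has the sign of $a-1$ and $\rho$ is nondecreasing in $\gamma$, we also get $T\gamma_c(1)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irregular}]
By the Neumann series, $\|(rI-\tilde A)^{-1}\one\|_\infty$ decreases continuously and strictly from $\infty$ to $0$ on $(1,\infty)$. Thus $\rho_*$ is well defined. The vector $x_*=\gamma(\rho_*I-\tilde A)^{-1}\one$ satisfies
\[
x_*>0,\qquad \max x_*=1,\qquad \tilde Ax_*+\gamma\one=\rho_*x_*.
\]
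If $x_*\in\M$, this equation gives $\one\in\M$. If $x_*=\one$, then $\one$ is a positive eigenvector of $\tilde A$, so again $\one\in\M$. Both cases contradict irregularity. Pairing the equation with $D^{1/2}\one$ gives
\[
(\rho_*-1)\,\one^\top D^{1/2}x_*=\gamma\,\one^\top D^{1/2}\one>\gamma\,\one^\top D^{1/2}x_*,
\]
so $\rho_*>1+\gamma$.

In any $(1,\gamma)$-network, the vector $g_l$ of row norms satisfies $g_{l+1}\le\tilde Ag_l+\gamma(\max g_l)\one$. If $g_0\le Kx_*$, induction gives $g_l\le K\rho_*^lx_*$. Hence $\rho(\gamma)\le\rho_*$.

For the lower bound we may assume $s=1/\rho_*$. Use Lemma~\ref{lem:load} to map $X$ to $\varepsilon x_*$. For $l\ge2$, use width one with $V_l=1$, $W_l=1/\rho_*$ and $Q_l=\beta2^l$. Since a distribution on $n$ points has entropy at most $\ln n$,
\[
\frac{\sum_vx_ve^{qx_v}}{\sum_ve^{qx_v}}\ge\max x-\frac{\ln n}{q}\qquad(q>0).
\]
Consequently, if $cx_*\le\hat H^{(l)}\le Cx_*$ and $c\ge\varepsilon/2$, then
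\[
(c-K2^{-l}/\beta)x_*\le\hat H^{(l+1)}\le Cx_*,\qquad K=\frac{2\gamma\ln n}{\varepsilon\rho_*(\min x_*)^2}.
\]
Fix $\eta\in(0,1/2)$ with $\eta\|x_*\|<\dM(x_*)$. For large $\beta$ and inputs near $X$, induction gives $(1-\eta)\varepsilon x_*\le\hat H^{(l)}\le(1+\eta)\varepsilon x_*$ for all $l\ge2$. Thus $\dM(\hat H^{(l)})\ge\varepsilon(\dM(x_*)-\eta\|x_*\|)>0$.
\end{proof}

The features in this last construction have rank one. Under symmetric normalization on an irregular graph, staying away from $\M$ is therefore weaker than the full-rank conclusion of Theorem~\ref{thm:main}.

\section{Analysis on Specific Graphs}\label{sec:examples}

\subsection{Local and Global Attention on Expanders}
Let $S=P$ and $\Delta=\max_vD_{vv}$. The following bound shows that the mixing-time threshold relies on attention being global.

\begin{prop}
Replace each $B_l$ in \eqref{eq:layer} by a stochastic matrix supported on edges and self-loops. Then the optimal rate is at most $\lambda+\gamma\sqrt\Delta$. For a residual branch, $B_l=I$, it is at most $\lambda+\gamma$.
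\end{prop}
\begin{proof}
For such a matrix $B$, we have $\sum_u\pi_uB_{uv}\le\Delta\pi_v$. Jensen's inequality gives $\operatorname{Var}_\pi(Bf)\le\|B(f-\pi f)\|_\pi^2\le\Delta\operatorname{Var}_\pi(f)$. The proof of Lemma~\ref{lem:basic} then yields $E_{l+1}\le(\lambda+\gamma\sqrt\Delta)E_l$. For $B=I$, replace $\Delta$ by $1$.
\end{proof}

Consider graphs with bounded $\Delta$ and $\lambda\le\lambda_0<1$. Counting reachable vertices gives $\tau(k)\ge1-\Delta^{k+1}/n$. With \eqref{eq:standard}, this shows that $T=\Theta(\log n)$. Parts (b) and (c) of Theorem~\ref{thm:main} give
\[
\gamma_c(1)=\Theta(1/\log n),\qquad
\gamma_c(s)=O\big(n^{-\ln s/\ln\Delta}\big)\quad\text{for fixed }1<s<1/\lambda_0.
\]
In the second range, part (c) determines $\gamma_c(s)$ within a factor $O(\log n)$. In both ranges, a local or residual branch needs strength at least $(1/s-\lambda_0)/\sqrt\Delta$, which is bounded away from zero.

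\subsection{Hypercubes}
On $\{0,1\}^k$ we have $\tilde A=P$. The walk stays put or moves to any given neighbor with probability $1/(k+1)$. Its spectral gap is $1-\lambda=2/(k+1)$, and it has cutoff with $T\sim\frac14k\ln k$ \cite{diaconis}. Theorem~\ref{thm:main}(d) gives
\[
\gamma_c(1)=\frac{4+o(1)}{k\ln k}.
\]
This is smaller than the spectral gap by a factor asymptotic to $\frac12\ln k$.

\section{Conclusion}\label{sec:conclusion}
We replaced the qualitative comparison of \cite{wang} by two-sided bounds on the best rate of a GSA-GCN. Under row normalization and unit weight norm, the strength that stops over-smoothing has the order of the inverse mixing time on every connected graph, with constant one under cutoff. The upper bounds on the rate hold for all parameters. The lower bounds are existence results: they use the trainable query and key maps, and their constants and parameter sizes depend on the graph and the input. Whether training finds such parameters, and whether the logarithm in Theorem~\ref{thm:main}(c) can be removed, remain open.

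\begin{thebibliography}{99}
\bibitem{kipf} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
\bibitem{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.
\bibitem{wang} C.~Wang and C.~Deng. On the global self-attention mechanism for graph convolutional networks. arXiv:2010.10711, 2020.
\bibitem{wu} X.~Wu, A.~Ajorlou, Z.~Wu and A.~Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. NeurIPS, 2023.
\bibitem{chen} Z.~Chen, Z.~Lin, S.~Chen, Y.~Polyanskiy and P.~Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.
\bibitem{joseph} F.~Arangath Joseph, J.~Sieber, M.~N. Zeilinger and C.~Amo Alonso. Lambda-skip connections: the architectural component that prevents rank collapse. arXiv:2410.10609, 2024.
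\bibitem{peng} J.~Peng, R.~Lei and Z.~Wei. Beyond over-smoothing: uncovering the trainability challenges in deep graph neural networks. arXiv:2408.03669, 2024.
\bibitem{ayday} N.~Ayday, L.~Yang and D.~Ghoshdastidar. Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569, 2026.
\bibitem{sukenik} P.~S\'uken\'ik, C.~L\'opez Amado, C.~H. Lampert and M.~Mondelli. Sink vs.\ diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453, 2026.
\bibitem{aldous} D.~Aldous. Some inequalities for reversible Markov chains. \emph{J. London Math. Soc.} 25, 1982.
\bibitem{peres} Y.~Peres and P.~Sousi. Mixing times are hitting times of large sets. \emph{J. Theoret. Probab.} 28, 2015.
\bibitem{oliveira} R.~I. Oliveira. Mixing and hitting times for finite Markov chains. \emph{Electron. J. Probab.} 17, 2012.
\bibitem{basu} R.~Basu, J.~Hermon and Y.~Peres. Characterization of cutoff for reversible Markov chains. \emph{Ann. Probab.} 45, 2017. arXiv:1409.3250.
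\bibitem{lovasz} L.~Lov\'asz and P.~Winkler. Efficient stopping rules for Markov chains. STOC, 1995.
\bibitem{levin} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{starr} N.~Starr. Operator limit theorems. \emph{Trans. Amer. Math. Soc.} 121, 1966.
\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
\bibitem{diaconis} P.~Diaconis, R.~L. Graham and J.~A. Morrison. Asymptotic analysis of a random walk on a hypercube with many dimensions. \emph{Random Structures Algorithms} 1, 1990.
\end{thebibliography}

\end{document}
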